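\documentclass[preprint,12pt,number]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{How much do rectangles lose in Argmin-theorems for multiple processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a vector of minimizing points of $k$ stochastic processes. Ferger and Rosar bound its limiting probabilities on rectangles by the capacity and containment functionals of a product $C$ of Argmin-sets. These bounds extend to all closed and open sets, and for compact $C$ the extension is optimal. We determine how much it gains. If $C$ is the product of the zero sets of two independent Brownian motions on $[0,1]$, some law satisfies all rectangle bounds and yet lives on a set that $C$ misses almost surely. Two dependent intervals come arbitrarily close to this. For $k\ge2$ independent compact intervals, the rectangle bounds force $P(G)\ge c_k\PP(C\subseteq G)^k$ for all open $G$, the exponent $k$ is optimal, and the largest additive loss is $1-e^{-\Theta(k)}$. For the compound Poisson limits of step regression, the loss is positive whenever there are at least two jumps.
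\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\xi_n$ minimize a stochastic process $X_n$, and let $X_n$ converge in distribution to $X$. If $X$ has a unique minimizer and $(\xi_n)$ is stochastically bounded, then results such as that of Kim and Pollard (1990) \cite{KP} give the limit law of $\xi_n$. In regression with jumps, however, the set $A(X)$ of minimizing points contains an interval. For this situation Ferger (2004, 2015) \cite{F04,F15} obtains one-sided bounds, in particular
\[
\limsup_{n}\PP(\xi_n\in F)\le\PP(A(X)\cap F\ne\emptyset)\quad\text{for all closed }F.
\]
Lan et al.\ (2009) \cite{LBM} and Seijo and Sen (2011) \cite{SS} take another route. Under additional assumptions they find the limit laws of the smallest and the largest minimizer.

Ferger and Rosar (2025) \cite{FR} treat $k$ nets of c\`adl\`ag processes with limits $X^{(1)},\dots,X^{(k)}$. Put $C=A_1\times\dots\times A_k$ with $A_j=A(X^{(j)})$, and let
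\[
\mu(E)=\PP(C\cap E\neq\emptyset),\qquad \nu(E)=\PP(C\subseteq E).
\]
Their Theorem 3 bounds the limiting probabilities of the vector of minimizers from above by $\mu$ on products of closed sets, and from below by $\nu$ on products of open sets. They call this pair of statements convergence in distribution to the set $C$. (They also adjoin a further random variable, which we suppress for the moment.) Accordingly, we call a probability measure $P$ \emph{admissible} for $C$ if
\begin{align}
P(F_1\times\dots\times F_k)&\le\mu(F_1\times\dots\times F_k)&&\text{for all closed }F_j,\label{U}\\
P(G_1\times\dots\times G_k)&\ge\nu(G_1\times\dots\times G_k)&&\text{for all open }G_j.\label{L}
\end{align}
We refer to all such product sets as rectangles. A constant sequence with an admissible law converges to $C$ in the sense of \cite{FR}. So whatever can be deduced from that convergence must hold for every admissible law.

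It is easy to say what the best possible theorem is. Assume throughout that the $A_j$ are a.s.\ non-empty and compact. A \emph{selection law} is the law of a random point that lies a.s.\ in $C$, possibly on an enlarged probability space. By the theorem of Artstein (1983) \cite{Art}, valid in Polish spaces, $P$ is a selection law if and only if $P(F)\le\mu(F)$ for \emph{all} closed $F$. Proposition \ref{optimal}, a routine consequence of \cite{Art,F15}, shows that the possible limit laws of minimizers are exactly the selection laws. The room for improvement in \cite{FR} is therefore measured by
\[
\Delta(C):=\sup_{P}\sup_{F\text{ closed}}\{P(F)-\mu(F)\}=\sup_{P}\sup_{G\text{ open}}\{\nu(G)-P(G)\},
\]
where $P$ runs through the admissible laws. Clearly $\Delta(C)=0$ if $k=1$.

That rectangles may be too few is to be expected. Hendon et al.\ (1996) \cite{HJST} study the different products of capacities that agree on rectangles; see also Couso (2007) \cite{Cou}. Galichon and Henry (2011) \cite{GH} study classes of sets on which it suffices to check Artstein's inequalities. In harmonic analysis, Carleson (1974) \cite{Car} shows that a packing condition on products of intervals does not pass to open sets. We know of no earlier estimate of the loss under the two-sided conditions \eqref{U} and \eqref{L}.

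In this paper we obtain such estimates for sets $A_j\subseteq\R$. The loss can be total. Let $A_1,A_2$ be the zero sets in $[0,1]$ of independent Brownian motions, and let $U$ be uniform on $(0,1)$. Theorem \ref{brown} shows that
\[
\text{the law of }(U^\beta,U^\beta)\text{ is admissible}\iff\beta\ge\pi^2/4 .
\]
But $C$ meets the diagonal only at the origin. So this law is singular to every possible limit law, and $\Delta(C)=1$. Theorem \ref{dependent} shows that $\Delta(C)$ can also be arbitrarily close to one if $A_1$ and $A_2$ are dependent intervals.

The picture changes if the $A_j$ are both independent and intervals, as in step regression with continuous errors. By Theorem \ref{intervals}, every admissible $P$ then satisfies
\[
P(G)\ge c_k\,\nu(G)^k\quad\text{for all open }G\subseteq\R^k,
\]
where $c_k>0$ depends only on $k$. No regularity of the laws of the intervals is needed. Theorem \ref{exponent} shows that the exponent $k$ cannot be lowered. Moreover, by Theorems \ref{intervals} and \ref{strict}, the supremum over all products of $k\ge2$ independent intervals obeys
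\begin{equation}\label{order}
1-2e^{-\lfloor k/2\rfloor/162}\le\sup_C\Delta(C)\le1-72^{-k}.
\end{equation}
Finally, Corollary \ref{regression} gives an explicit positive lower bound for $\Delta(C)$ in the regression problem of \cite{FR}, for every $k\ge2$.

\section{Sharpness of the Extended Argmin-Theorem}

As in \cite{FR}, $D_d$ is the Skorokhod space on $\R^d$, and $A(f)$ is the set of minimizers of the lower semicontinuous regularisation of $f\in D_d$. We use the continuity of $A$ in the upper Fell topology \cite{F15}: if $f_n\to f$ and $A(f)$ misses a compact set, then so does $A(f_n)$ for large $n$. In our first result we keep the adjoined variable $\sigma_\alpha$ of \cite{FR}, which takes values in a complete separable metric space $S$.

\begin{proposition}\label{optimal}
Let $(X^{(1)},\dots,X^{(k)},\sigma)$ be a random variable in $D_{d_1}\times\dots\times D_{d_k}\times S$ such that $C=A(X^{(1)})\times\dots\times A(X^{(k)})\times\{\sigma\}$ is a.s.\ non-empty and compact.
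\begin{enumerate}
\item[(1)] Suppose that the net $(X_\alpha^{(1)},\dots,X_\alpha^{(k)},\sigma_\alpha)$ converges to this variable in distribution, and that $\xi_\alpha\in\prod_jA(X^{(j)}_\alpha)$ satisfies $\lim_{a\to\infty}\limsup_\alpha\PP(\|\xi_\alpha\|>a)=0$. Then
\[
\limsup_\alpha\PP((\xi_\alpha,\sigma_\alpha)\in F)\le\mu(F)\quad\text{for all closed }F,
\]
and every weak cluster point of the laws of $(\xi_\alpha,\sigma_\alpha)$ is a selection law.
\item[(2)] Every selection law is the limit law in (1) for some sequence of processes, each of which has exactly one minimizing point.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $\Gamma_a$ be the set of all $(f_1,\dots,f_k,s)$ for which some $x\in\prod_jA(f_j)$ has $\|x\|\le a$ and $(x,s)\in F$. Along a convergent sequence in $\Gamma_a$ the points $x$ have a convergent subsequence. By the continuity of $A$, its limit consists of minimizing points of the limit functions. Hence $\Gamma_a$ is closed. The Portmanteau theorem bounds the upper limit by $\mu(F)+\limsup_\alpha\PP(\|\xi_\alpha\|>a)$, and we let $a\to\infty$. A cluster point $P$ thus satisfies $P(F)\le\mu(F^\varepsilon)$ for the closed $\varepsilon$-neighbourhood $F^\varepsilon$. Since $C$ is compact, $\mu(F^\varepsilon)\downarrow\mu(F)$, and Artstein's theorem applies.

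(2) Realize the selection $(\xi,\sigma)$ jointly with the limit processes. Put $\sigma_n=\sigma$ and $X_n^{(j)}(t)=X^{(j)}(t)+n^{-1}\min\{1,\|t-\xi_j\|\}$. Then $X_n^{(j)}\to X^{(j)}$ uniformly and $A(X_n^{(j)})=\{\xi_j\}$.
\end{proof}

\begin{remark}
For $d_j\ge2$, Corollary 6 of \cite{FR} would exclude some selection laws, but in this generality it is incorrect, as is Lemma 11 there. Let $k=1$, let $X_n=X$ be the distance to $\{(0,1),(1,0)\}$, and let $\xi_n=x=(1,0)$. Then $\xi_n\le x$, whereas the lexicographically smallest minimizer $(0,1)$ is not componentwise below $x$. Theorem 3 of \cite{FR} and the univariate applications are not affected.
\end{remark}

From now on $d_1=\dots=d_k=1$, and $\sigma$ is omitted. Every random non-empty compact set is the Argmin-set of its distance function, so it suffices to specify the sets $A_j$.

\begin{theorem}\label{brown}
Let $B_1,B_2$ be independent standard Brownian motions and $A_j=\{t\in[0,1]:B_j(t)=0\}$. For $\beta>0$ let $P_\beta$ be the law of $(U^\beta,U^\beta)$, with $U$ uniform on $(0,1)$. Then $P_\beta$ is admissible for $C=A_1\times A_2$ if and only if $\beta\ge\pi^2/4$. It is singular to every selection law, and $\Delta(C)=1$.
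\end{theorem}

\begin{proof}
Put $V=U^\beta$ and $\ell(F)=\int_{F\cap(0,1]}dt/t$. The variable $-\log V$ is exponential with mean $\beta$. Its density is decreasing, so
\begin{equation}\label{V}
\PP(V\in F)\le1-e^{-\ell(F)/\beta}.
\end{equation}
By Lemma \ref{zeros} in the appendix, every closed $F$ satisfies
\begin{equation}\label{arcsine}
\PP(A_j\cap F=\emptyset)\le\tfrac2\pi\arcsin e^{-\ell(F)/2}\le e^{-\ell(F)/2}.
\end{equation}

Let $\beta\ge\pi^2/4$. Given closed $F_1,F_2$, put $F=F_1\cap F_2$ and $x=\frac2\pi\arccos e^{-\ell(F)/2}$. By \eqref{arcsine} and independence, $\mu(F_1\times F_2)\ge x^2$. Since $1-ay\ge(1-y)^a$ for $a,y\in(0,1]$, and $\sum_{n\ge0}(2n+1)^{-2}=\pi^2/8$, Euler's product gives
\[
e^{-\ell(F)/2}=\cos\frac{\pi x}2=\prod_{n\ge0}\Big(1-\frac{x^2}{(2n+1)^2}\Big)\ge(1-x^2)^{\pi^2/8}.
\]
Thus $P_\beta(F_1\times F_2)\le1-e^{-4\ell(F)/\pi^2}\le x^2$ by \eqref{V}, which proves \eqref{U}. Given open $G_1,G_2$, let $F_j=\R\setminus G_j$. As $\beta>2$, \eqref{arcsine} and \eqref{V} yield
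\[
\nu(G_1\times G_2)\le e^{-(\ell(F_1)+\ell(F_2))/2}\le e^{-\ell(F_1\cup F_2)/\beta}\le P_\beta(G_1\times G_2),
\]
which is \eqref{L}.

Conversely, take $F=[e^{-h},1]$ and let $h\downarrow0$. Then $P_\beta(F\times F)\sim h/\beta$, while the arcsine law gives $\mu(F\times F)=(\frac2\pi\arccos e^{-h/2})^2\sim4h/\pi^2$. So \eqref{U} requires $\beta\ge\pi^2/4$.

Planar Brownian motion a.s.\ never returns to the origin \cite{MP}. Hence $C$ a.s.\ misses $\{(t,t):0<t\le1\}$, which carries $P_\beta$. The closed sets $\{(t,t):\varepsilon\le t\le1\}$ show that $\Delta(C)=1$.
\end{proof}

The next example is in the spirit of \cite{Car}. Its ingredients, the Hammersley point set and Rademacher functions, come from discrepancy theory; see Roth (1954) \cite{Roth}.

\begin{theorem}\label{dependent}
For every $n\ge5$ there are (dependent) random compact intervals $A_1,A_2$ with $\Delta(A_1\times A_2)\ge1-4/n$.
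\end{theorem}

\begin{proof}
Let $\lambda$ be uniform on $T=\{0,\dots,2^n-1\}$, and put $\varepsilon=2/n$. Write $(x,y)\in T^2$ in binary digits, numbered in opposite directions: $x=\sum_ix_i2^{n-i}$ and $y=\sum_iy_i2^{i-1}$. An $i$-block on the first axis is obtained by fixing $x_1,\dots,x_i$, and on the second axis by fixing $y_i,\dots,y_n$. Blocks consist of consecutive integers. Let $P_0$ be uniform on $F=\{x_i\ne y_i\text{ for all }i\}$, and for $1\le i\le n$ let $P_i$ be uniform on $\{x_i=y_i\}$.

Choose $i$ uniformly, draw $(x,y)$ from $P_i$, and let $C_0$ be the product of the $i$-blocks of $x$ and $y$. Then $C_0\cap F=\emptyset$. Denote the functionals of $C_0$ by $\mu_0,\nu_0$.

On the digits $x_1,\dots,x_i,y_i,\dots,y_n$, the laws $P_i$ and $P_0$ have densities $1\pm(-1)^{x_i+y_i}$. So for unions $E,E'$ of $i$-blocks on the two axes,
\begin{equation}\label{haar}
|P_i(E\times E')-P_0(E\times E')|=2\Big|\int_E(-1)^{x_i}d\lambda\Big|\,\Big|\int_{E'}(-1)^{y_i}d\lambda\Big|.
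\end{equation}
Given $G_1,G_2\subseteq T$, let $E_i,E_i'$ be the unions of the $i$-blocks contained in them. Then $E_0\subseteq\dots\subseteq E_n=G_1$, and $(-1)^{x_i}$ has integral zero over $E_{i-1}$. For $(E_i,E_i')$ the right side of \eqref{haar} is therefore at most $2\lambda(E_i\setminus E_{i-1})\lambda(G_2)$. Averaging over $i$ gives
\begin{equation}\label{low0}
\nu_0(G_1\times G_2)=\frac1n\sum_iP_i(E_i\times E_i')\le P_0(G_1\times G_2)+\varepsilon\lambda(G_1)\lambda(G_2).
\end{equation}
If $F_j=T\setminus G_j$, the unions of the $i$-blocks that meet $F_1$ and $F_2$ are $T\setminus E_i$ and $T\setminus E_i'$. Taking complements does not change the right side of \eqref{haar}. Hence
\begin{equation}\label{up0}
\mu_0(F_1\times F_2)\ge P_0(F_1\times F_2)-\varepsilon(1-\lambda(F_1))(1-\lambda(F_2)).
\end{equation}

Now let $C$ be the square $[0,2^n-1]^2$ with probability $\varepsilon$, and the convex hull of $C_0$ otherwise. Put $P=(1-\varepsilon)P_0+\varepsilon\lambda\otimes\lambda$. A rectangle containing the square has $P$-measure one, and for all other rectangles \eqref{L} follows from \eqref{low0}. A rectangle missing $T^2$ has $P$-measure zero, and for all other rectangles \eqref{U} follows from $\mu\ge\varepsilon+(1-\varepsilon)\mu_0$, from \eqref{up0}, and from $1-(1-a)(1-b)\ge ab$ on $[0,1]^2$. Finally, $P(F)\ge1-\varepsilon$ and $\mu(F)=\varepsilon$.
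\end{proof}

We come to the positive result. By Theorems \ref{brown} and \ref{dependent}, it fails if either connectedness or independence is dropped.

\begin{theorem}\label{intervals}
For every $k\ge2$ there is $c_k>0$ with the following property. If $A_1,\dots,A_k$ are independent random compact intervals and $P$ satisfies \eqref{L}, then for every open $G\subseteq\R^k$,
\begin{align}
P(G)&\ge c_k\,\nu(G)^k,\label{power}\\
P(G)&\ge\nu(G)-1+72^{-k}.\label{additive}
\end{align}
\end{theorem}

\begin{proof}
Replace $A_j$ by the smallest open interval $I_j\supseteq A_j$ with endpoints in $(2^{-n}\mathbb Z\cap[-n,n])\cup\{\pm\infty\}$. This preserves \eqref{L}. By compactness, $\PP(\prod_jI_j\subseteq G)\to\nu(G)$ as $n\to\infty$. So we may assume that $C=\prod_jI_j$, where the $I_j$ are independent open intervals with finitely many values. Write $\nu_j(E)=\PP(I_j\subseteq E)$ and $a=\nu(G)$, and assume $a>0$. We prove \eqref{power} for all finite measures $P$ that satisfy \eqref{L}. Put $\varepsilon=(2k)^{-2}$.

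\emph{Step 1: a reduction.} For non-empty sets $S_j$ of values of $I_j$, let
\[
m_S=\prod_j\PP(I_j\in S_j),\qquad a_S=\PP(C\subseteq G,\ I_j\in S_j\text{ for all }j).
\]
Choose $S$ to maximize $a_S^k/m_S^{k-1}$. Condition each $I_j$ on $S_j$ and replace $P$ by $P/m_S$. This preserves \eqref{L}. Inequality \eqref{power} for the new system gives $P(G)\ge c_ka_S^k/m_S^{k-1}\ge c_ka^k$ for the old one. So we may pass to the new system. There, by maximality and $1-1/k\ge1/2$,
\begin{equation}\label{balanced}
\PP(E\cap\{C\subseteq G\})\le a\,\PP(E)^{1/2}
\end{equation}
for every event $E$ determined by a single $I_j$. The event may also depend on auxiliary randomness independent of the intervals: apply \eqref{balanced} to $\{\PP(E\mid I_j)>t\}$, integrate over $t\in(0,1)$ and use Jensen's inequality. In particular, discarding an event of probability at most $\varepsilon$ in each coordinate removes at most $a/2$ from the probability of $\{C\subseteq G\}$.

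\emph{Step 2: intervals with a common point.} Suppose that all values of $I_j$ contain a point $t_j$, for each $j$. Step 1 preserves this property. By randomizing at atoms, write $I_j=(l_j(u_j),r_j(v_j))$. Here $u_j$ and $v_j$ are each uniform on $(0,1)$, the pairs $(u_j,v_j)$ are independent, $l_j$ is non-increasing and $r_j$ is non-decreasing. Extend both functions to $(0,\infty)$ by their last values. Put
\[
N=\lceil k2^{k+2}/a\rceil,\quad\delta=1/N,\quad\hat I_j=(l_j(u_j+\delta),r_j(v_j+\delta)),\quad\hat C=\prod_j\hat I_j.
\]
The part of $C$ in a given closed orthant at $(t_1,\dots,t_k)$ is an increasing function of a uniform vector in $(0,1)^k$, made up of one of $u_j,v_j$ for each $j$. Adding $\delta$ to all entries changes the law of this vector by at most $k\delta$ in total variation. By monotonicity, the probability that this part lies in $G$ before the shift but not after it is at most $k\delta$. Hence
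\[
\PP(C\subseteq G,\ \hat C\not\subseteq G)\le2^kk\delta\le a/4 .
\]

Next, divide $(0,1)$ into $N$ equal intervals $b$, and put $h_b(v)=\PP(u_j\in b,\ v_j\le v)$. If $u_j\in b$, then $\nu_j(\hat I_j)\ge h_b(v_j)$. Also $\PP(u_j\in b,\ h_b(v_j)\le\varepsilon\delta)\le\varepsilon\delta$. Summing over $b$ gives $\PP(\nu_j(\hat I_j)\le\varepsilon\delta)\le\varepsilon$. By Step 1, with probability at least $a/4$ we have both $\hat C\subseteq G$ and $\nu_j(\hat I_j)>\varepsilon\delta$ for all $j$. Applying \eqref{L} to one such box yields
\begin{equation}\label{clique}
P(G)\ge(\varepsilon\delta)^k\ge c_k'a^k,\qquad c_k':=\big(\varepsilon/(k2^{k+3})\big)^k.
\end{equation}

\emph{Step 3: general intervals.} After Step 1, apply Lemma \ref{groups} to each $I_j$. For a tuple $K=(K_1,\dots,K_k)$ of the resulting groups put
\[
p_K=\prod_j\PP(I_j\in K_j),\qquad n_K=\prod_jn_{K_j},\qquad O_K=\prod_jO_{K_j},
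\]
and let $a_K=\PP(C\subseteq G\mid I_j\in K_j\text{ for all }j)$. By part (ii) of the lemma, $P/n_K$ satisfies \eqref{L} for the conditioned intervals. By part (i), \eqref{clique} applies to them and to the open set $G\cap O_K$. Thus $P(G\cap O_K)\ge c_k'n_Ka_K^k$. Part (iii), Jensen's inequality and Step 1 now give
\[
M^kP(G)\ge\sum_K\frac{p_K}{n_K}P(G\cap O_K)\ge c_k'\Big(\sum_Kp_Ka_K\Big)^k\ge c_k'(a/2)^k .
\]
Since $M$ depends only on $k$, this proves \eqref{power}.

\emph{Step 4: proof of \eqref{additive}.} First consider one coordinate $I=I_j$, and take $q$ from Lemma \ref{neighbour}. Given $I$, draw independent neighbours $J_1,J_2,J_3$ as defined there. Put $E_i=\{q(J_i)\le q(I)\}$ and
\[
R_j=I\cup J_1\cup J_2,\quad w_j=\frac{\1_{E_1\cap E_2}}{q(I)},\quad p_j=\1_{E_1\cap E_2}\,\PP(J_3\subseteq R_j\mid I,J_1,J_2).
\]
We have $w_j\1_{R_j}\le\1_I/q(I)+\1_{J_1}/q(J_1)+\1_{J_2}/q(J_2)$. So $\EE[w_j\1_{R_j}(y)]\le3$ for all $y$, by \eqref{kkt}. By \eqref{kernel}, $w_j\nu_j(R_j)\ge p_j$. Of any three intervals that meet $I$, one is covered by $I$ and the other two. Moreover $\PP(E_1)\ge1/2$, because $(I,J_1)$ is exchangeable. Symmetry and Jensen's inequality give
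\[
\EE p_j\ge\tfrac13\PP(E_1\cap E_2\cap E_3)\ge\tfrac13\PP(E_1)^3\ge\tfrac1{24}.
\]
Carry out this construction independently in all coordinates, and let $R,w,p$ be the products of the $R_j,w_j,p_j$. The box $R$ is a union of $3^k$ boxes distributed as $C$, and $p\le1$. By Fubini's theorem and \eqref{L},
\[
3^kP(G)\ge\EE\big[wP(R)\1_{R\subseteq G}\big]\ge\EE\big[p\1_{R\subseteq G}\big]\ge24^{-k}-3^k(1-a).\qedhere
\]
\end{proof}

The shift in Step 2 is modelled on the bound for the isotropic discrepancy by the $k$-th root of the box discrepancy; see Niederreiter and Wills (1975) \cite{NW}. The resulting exponent is optimal, even if \eqref{U} is imposed as well.

\begin{theorem}\label{exponent}
For all integers $k\ge2$ and $N\ge2k$ there are i.i.d.\ random compact intervals $A_1,\dots,A_k$, an admissible $P$ and an open $G$ such that
\[
\nu(G)\ge\frac1{k2^kN}\qquad\text{and}\qquad P(G)=(2N)^{-k}.
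\]
\end{theorem}

\begin{proof}
Let $A_j$ equal $J_0=[-N,N+1]$ with probability $1/2$, and $J_i=[i-N,i]$ with probability $1/(2N)$ for $1\le i\le N$. For a multi-index $i$ write $C_i=\prod_jJ_{i_j}$. All these boxes contain the origin and lie in $C_0$. Each $i\in\Lambda=\{1,\dots,N\}^k$ has probability $(2N)^{-k}$, which we call one unit. Choose $r$ such that $D=\{i\in\Lambda:\sum_ji_j=r\}$ has at least $N^{k-1}/k$ elements. An axis-parallel line contains at most one of them.

For $i\notin D\cup\{0\}$ let $x(i)$ be the lowest corner of $C_i$ if $i\in\Lambda$ and $\sum_ji_j<r$, and the highest corner otherwise. No $x(i)$ lies in a box with index in $D$. For $i\in\Lambda$ this follows by comparing coordinate sums, and otherwise $x(i)$ has a coordinate $N+1$. Let $G$ be the complement of the set of all $x(i)$. Then $\nu(G)\ge|D|(2N)^{-k}\ge1/(k2^kN)$.

To define $P$, move the probability of each $i\notin D\cup\{0\}$ to $x(i)$. There remain $N^k+|D|$ units. Put one of them at the origin, and share the rest equally among the $x(i)$ with $i\in\Lambda\setminus D$. Each of these points receives a bonus of at least one unit. Clearly $P(G)=(2N)^{-k}$.

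For \eqref{L}, we may assume that the open rectangle $R$ does not contain $C_0$. Each box in $R$ with index outside $D$ contributes its own probability to $P(R)$. It remains to find $|S\cap D|$ further units in $R$, where $S=\{i\in\Lambda:C_i\subseteq R\}$. If $|S|=1$, the origin supplies them. If $|S|>1$, the product set $S$ splits into parallel lines of at least two points each. Then $|S\cap D|\le|S\setminus D|$, and the bonuses suffice.

For \eqref{U}, we may assume that the closed rectangle $R$ meets $C_0$. We show that $P(\R^k\setminus R)\ge\PP(C\cap R=\emptyset)$. As before, it suffices that $|S\cap D|\le|S\setminus D|$, now for $S=\{i\in\Lambda:C_i\cap R=\emptyset\}$. This set is a union of $k$ slabs, each defined by a condition on one coordinate. Since $k\ge2$, at most a fraction $1/N$ of a slab lies in $D$. Hence $|S\cap D|\le k|S|/N\le|S|/2$.
\end{proof}

\section{Application}

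In Section 3 of \cite{FR}, a step function with $k$ jumps is fitted to regression data by least squares. Let $\tau_n$ be the estimator of the vector $\tau$ of jump locations. The limit set for $n(\tau_n-\tau)$ is
\begin{equation}\label{CZ}
C=A(Z^{(1)})\times\dots\times A(Z^{(k)}).
\end{equation}
We use only the following properties. The $Z^{(j)}$ are independent two-sided compound Poisson processes. Each has two independent halves with positive intensities, and both embedded random walks tend to $+\infty$.

Under the assumptions of Theorem 8 in \cite{FR}, the hypotheses of Proposition \ref{optimal}(1) are verified there. Hence
\begin{equation}\label{coverage}
\liminf_{n\to\infty}\PP(\tau\in\tau_n-n^{-1}G)\ge\nu(G)\quad\text{for every open }G\subseteq\R^k.
\end{equation}
If the jump distributions are continuous, the $A(Z^{(j)})$ are intervals, and Theorem \ref{intervals} gives the part of \eqref{coverage} that rectangles are sure to recover. We now show that for $k\ge2$ they never recover all of it, whatever the jump distributions are.

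\begin{theorem}\label{strict}
Let $k\ge2$, and let $A_1,\dots,A_k$ be independent random non-empty compact subsets of $\R$. Suppose that for each $j$ there is a three-point set $T_j=\{t_{j1},t_{j2},t_{j3}\}$ such that $A_j\cap T_j$ takes each of the values $\{t_{j1}\}$, $\{t_{j1},t_{j2}\}$ and $T_j$ with probability at least $p_j>0$. Then, with $p=\min_jp_j$,
\[
\Delta(C)\ge\max\big\{p_1p_2,\ 1-2\exp(-\lfloor k/2\rfloor p^4/2)\big\}.
\]
\end{theorem}

\begin{proof}
First let $k=2$, and identify $T_j$ with $\{1,2,3\}$. On an enlarged space choose events $E_j$ of probability $3p_j$, independently for $j=1,2$, such that the three values of $A_j\cap T_j$ each have probability $1/3$ given $E_j$. Define $P_0$ on $T_1\times T_2$ by the first of the matrices
\[
\frac19\begin{pmatrix}2&0&2\\0&2&0\\2&0&1\end{pmatrix},\qquad
\frac19\begin{pmatrix}2&2&4\\2&4&6\\4&6&9\end{pmatrix},\qquad
\frac19\begin{pmatrix}9&5&3\\5&3&1\\3&1&1\end{pmatrix}.
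\]
The second lists $P_0(x\le a,y\le b)$, which is at least $ab/9$. The third lists $P_0(x\ge a,y\ge b)$, which is at most $(4-a)(4-b)/9$. For the nested sets $A_j\cap T_j$, these inequalities imply \eqref{L} and \eqref{U}. Enlarging the sets preserves admissibility, so $P_0$ is admissible for $C$ given $E=E_1\cap E_2$.

Let $F=(T_1\times T_2)\setminus\{(1,1),(1,2),(2,1)\}$. Then $P_0(F)=7/9$, while $\PP(C\cap F\ne\emptyset\mid E)=6/9$. Let $\xi$ be a selection of $C$ that lies in the finite set $F$ whenever $C$ meets $F$, and put
\[
P=\PP(E)P_0+\PP(\{\xi\in\cdot\,\}\setminus E).
\]
Adding the inequalities on $E$ and on its complement shows that $P$ is admissible. Moreover, $P(F)-\mu(F)=\PP(E)/9=p_1p_2$.

For general $k$, take the product of these laws over $m=\lfloor k/2\rfloor$ consecutive pairs of coordinates, with any selection law in a leftover coordinate. By independence the product is admissible, and the first pair gives the first bound. Let $s$ be the sum of the $m$ hitting probabilities of the respective sets $F$. Consider the closed set of points for which at least $s+mp^2/2$ pairs lie in their sets $F$. By Hoeffding's inequality, this set has measure at least $1-e^{-mp^4/2}$, and $C$ hits it with probability at most $e^{-mp^4/2}$.
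\end{proof}

Taking each $A_j$ uniform on $\{[0,1],[0,2],[0,3]\}$ gives $p=1/3$ and the lower bound in \eqref{order}. For the regression limit, let $\pi_j$ be the probability that both embedded walks of $Z^{(j)}$ are strictly positive from their first step on. A random walk that tends to $+\infty$ visits its minimum for a last time, and therefore $\pi_j>0$.

\begin{corollary}\label{regression}
For $k\ge2$ and $\pi_*=\min_j\pi_j$, the set \eqref{CZ} satisfies
\[
\Delta(C)\ge\max\big\{\pi_1\pi_2/9,\ 1-2\exp(-\lfloor k/2\rfloor\pi_*^4/162)\big\}>0.
\]
\end{corollary}

\begin{proof}
The event defining $\pi_j$ is independent of the jump times. On this event, $A(Z^{(j)})$ is the closed interval between the first jump times on the two sides of zero. The right endpoint is exponential, with rate $\lambda_j$ say. Hence Theorem \ref{strict} applies with $T_j=\{0,\lambda_j^{-1}\log(3/2),\lambda_j^{-1}\log3\}$ and $p_j=\pi_j/3$.
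\end{proof}

For a staircase with equal step heights and a fixed error law independent of the design, $\pi_j$ depends on neither $j$ nor $k$. There are then regions whose asymptotic confidence level is exponentially close to one in $k$ by \eqref{coverage}, while the rectangle bounds guarantee only an exponentially small level. Including the level estimators does not help. Their Gaussian limit $W$ is independent of $C$, so the product of an admissible law with the law of $W$ satisfies all inequalities of Theorem 8 in \cite{FR}.

\appendix
\section{}

We prove three lemmas used above. The first says that, among closed sets of given logarithmic length, an interval is the easiest for the Brownian zero set to avoid.

\begin{lemma}\label{zeros}
Let $B$ be a standard Brownian motion, $F\subseteq\R$ closed and $\ell=\int_{F\cap(0,1]}dt/t$. Then $B$ has no zero in $F\cap[0,1]$ with probability at most $\frac2\pi\arcsin e^{-\ell/2}$.
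\end{lemma}

\begin{proof}
We may assume that $0\notin F$ and $\ell>0$. Then $K=\log(F\cap(0,1])$ is compact and has Lebesgue measure $\ell$. The reflected Ornstein--Uhlenbeck process $Y_s=e^{-s/2}|B(e^s)|$ is a stationary reversible diffusion, and we must bound the probability that it has no zero in $K$. If $K$ is an interval, the bound holds with equality by L\'evy's arcsine law \cite{MP}.

Suppose that $K$ is a finite union of compact intervals, and let $(u,v)$ be a gap between two neighbouring ones. Let $f(y)$ be the probability of no zero in $K\cap(-\infty,u]$ given $Y_u=y$. Let $g(y)$ be the probability of no zero in $K\cap[v,\infty)$ given $Y_v=y$. Two copies of $Y$ that coalesce when they meet stay ordered, so every zero of the upper one is a zero of the lower one. Hence $g$ is non-decreasing, and by time reversal so is $f$. As $(Y_u,Y_v)$ is exchangeable,
\[
\EE f(Y_u)g(Y_u)-\EE f(Y_u)g(Y_v)=\tfrac12\EE\big[(f(Y_u)-f(Y_v))(g(Y_u)-g(Y_v))\big]\ge0.
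\]
By the Markov property, this says that closing the gap by a translation does not decrease the probability of having no zero. Closing all gaps proves the bound.

A general $K$ is a decreasing intersection of finite unions of compact intervals, each union having measure at least $\ell$. A continuous path without zeros in $K$ has no zeros in all but finitely many of these unions, and the bound follows.
\end{proof}

In the remaining lemmas, $I$ is a random non-empty open interval with finitely many values $H$, each of positive probability, and $\nu(E)=\PP(I\subseteq E)$. The measure $q$ below is the self-consistent distribution of Turnbull (1976) \cite{Tur}; compare also Gill et al.\ (1997) \cite{GLR}.

\begin{lemma}\label{neighbour}
There is a finitely supported probability measure $q$ with $q(I)>0$ and
\begin{equation}\label{kkt}
\EE[\1_I(y)/q(I)]\le1\quad\text{for all }y\in\R,
\end{equation}
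with equality on the support of $q$. Let $Q$ be its left-continuous quantile function and $H^*=\{z\in(0,1]:Q(z)\in H\}$. Given $I$, draw $z$ uniformly from $I^*$, and then draw a \emph{neighbour} $J$ according to
\[
\PP(J=H\mid I,z)=\PP(I=H)\1_{H^*}(z)/q(H).
\]
Then $I$ and $J$ are i.i.d.\ given $z$, both contain $Q(z)$, and
\begin{equation}\label{kernel}
\PP(J\subseteq E\mid I)\le\nu(E)/q(I)\quad\text{for all }E\subseteq\R.
\end{equation}
\end{lemma}

\begin{proof}
Choose one point in each atom of the finite partition of $\R$ generated by the values of $I$. Among the probability measures on these points let $q$ maximize $\EE\log q(I)$. The maximum exists and is finite. The derivative in the direction $\delta_y-q$ is non-positive, which gives \eqref{kkt}. The left side of \eqref{kkt} has $q$-integral one, so equality holds on the support.

The set $H^*$ is a half-open interval of length $q(H)$. Thus $(I,z)$ has density $\PP(I=H)\1_{H^*}(z)/q(H)$, which sums to one over $H$. So the law used to draw $J$ is the conditional law of $I$ given $z$. Finally,
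\[
\PP(J\subseteq E\mid I)=\sum_{H\subseteq E}\PP(I=H)\frac{q(I\cap H)}{q(I)q(H)}\le\frac{\nu(E)}{q(I)}.\qedhere
\]
\end{proof}

\begin{lemma}\label{groups}
For every $\varepsilon>0$ there is $M<\infty$, depending only on $\varepsilon$, with the following property. There are disjoint non-empty groups $K$ of values of $I$, of total probability at least $1-\varepsilon$, together with open intervals $O_K$ and numbers $n_K>0$, such that
\begin{enumerate}
\item[(i)] the members of $K$ have a common point and lie in $O_K$;
\item[(ii)] $\nu(E)\ge n_K\,\PP(I\subseteq E\mid I\in K)$ for all $E\subseteq\R$;
\item[(iii)] $\sum_Kn_K^{-1}\PP(I\in K)\1_{O_K}\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{neighbour}. Let $t=2^{-L}$ for a large integer $L$. Give each value $H$ the label $(s,i)$, where the scale $s=s(H)$ is the integer with $2^s\le q(H)<2^{s+1}$, and $i2^s$ is the smallest multiple of $2^s$ in $H^*$. All values with this label contain $Q(i2^s)$. Call a label \emph{heavy} if its probability is at least $t2^s$. Call a value $H$ \emph{thick} if $\nu(H)\ge tq(H)$, and \emph{exceptional} if it is not thick and its label is not heavy.

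We first bound $b=\PP(I\text{ is exceptional})$. Since $I$ and its neighbour $J$ are i.i.d.\ given $z$, both are exceptional with probability at least $b^2$. Given $z$, a label $(s,i)$ can occur only if $|z-i2^s|<2^{s+1}$, which leaves at most four labels per scale. A label that is not heavy has conditional probability at most $t$. Hence both intervals are exceptional with $|s(I)-s(J)|\le L$ with probability at most $4(2L+1)t$.

Now let $I$ be exceptional and $s(J)<s(I)-L$, so that $q(J)\le tq(I)$. Given $I$, the event $J\subseteq I$ has probability at most $t$, by \eqref{kernel}. If $J\not\subseteq I$, then $J$ contains all of $I$ on one side of $Q(z)$. This puts $z$ within distance $tq(I)$ of an endpoint of $I^*$, which has probability at most $2t$. The same holds with $I$ and $J$ exchanged. Altogether,
\[
b^2\le4(2L+1)t+6t=(8L+10)2^{-L}.
\]

We now form the groups. Each thick $H$ is a group by itself, with $O_K=H$ and $n_K=\nu(H)$. Then (i) and (ii) hold, and by \eqref{kkt} these groups contribute at most $1/t$ to (iii).

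For a heavy label, let $O$ be the set of all $y$ that lie in $I$ with probability at least $t$, given that label. This is an open interval around the common point. Given the label, $I\not\subseteq O$ has probability at most $2t$, because $I$ must then contain an endpoint of $O$. The values with this label that lie in $O$ and are not thick, if there are any, form a group $K$ with $O_K=O$ and $n_K=\PP(I\in K)$. Again (i) and (ii) hold. A heavy label with $y\in O$ contributes at least $t\cdot t2^s/2^{s+1}=t^2/2$ to the left side of \eqref{kkt}. So these groups contribute at most $2/t^2$ to (iii).

The values in no group have probability at most $b+2t$. Choose $L=L(\varepsilon)$ so that $((8L+10)2^{-L})^{1/2}+2t\le\varepsilon$, and put $M=3/t^2$.
\end{proof}

\end{document}
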